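# A Seven-Parameter Complexity Dichotomy for the Hospitals/Residents Problem with Regional Caps

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Hospitals/Residents problem with Regional Caps (HRRC), groups of hospitals, called regions, share an upper bound on the number of residents they may receive. A strongly stable matching need not exist. Hamada and Miyazaki classified the complexity of deciding its existence by the lengths of the preference lists, the sizes of the regions, and whether regions overlap. We extend their classification to a dichotomy between P and NP-completeness for every combination of bounds on seven quantities. These are the list lengths on the two sides, the region size, the number of regions containing a hospital, the caps, the capacities, and the number of regions.

In particular, the problem is NP-complete when the only regional constraint is one cap on the total number of assigned residents. This holds even if residents list at most two hospitals, hospitals list at most three residents, and capacities are at most two. The problem is in P for disjoint regions of any size and hospital lists of any length, provided that residents list at most two hospitals and all caps and capacities are one. For each class of Hamada and Miyazaki, we also determine the parameterized complexity with respect to the number of regions.

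## 1 Introduction

In the *Hospitals/Residents problem* (HR), residents and hospitals rank acceptable partners, and each hospital has a capacity. One seeks a *stable matching*, in which no resident and hospital would both gain by being matched to each other. Such a matching always exists and can be computed efficiently [GS62].

Every stable matching gives a hospital the same number of residents [GS85, Rot86], so choosing among stable matchings cannot correct a geographical imbalance. One remedy, used in Japan, is to cap the total intake of the hospitals in a region. The resulting model is *HR with Regional Caps* (HRRC). Kamada and Kojima [KK15] introduced *strong stability* for this model and showed that it cannot always be achieved. Aziz, Baychkov and Biró [ABB20] proved that deciding whether it can be achieved is NP-complete.

Hamada and Miyazaki [HM21] bounded the residents' list lengths by $\alpha$, the hospitals' list lengths by $\beta$, and the region sizes by $\gamma$. They showed that the problem is in P if one of these bounds is 1, or if all three are 2 and the regions are disjoint. In every other case it is NP-complete.

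All these hardness proofs use a number of regions that grows with the instance, whereas a country has a fixed number of regions. They leave open even the case of one region. Moreover, each reduction in [HM21] uses heavily overlapping regions, or caps or capacities greater than one. We determine which of these features are needed for hardness.

### 1.1 Our Contributions

In addition to $\alpha,\beta,\gamma$, we consider four bounds:

- each hospital belongs to at most $\delta$ regions;
- each regional cap is at most $\kappa$;
- each hospital's capacity is at most $\mu$;
- there are at most $\nu$ regions.

Each of the seven bounds is a fixed positive integer or $\infty$. Let $\mathrm{Strong}(\alpha,\beta,\gamma;\delta,\kappa,\mu,\nu)$ be the problem of deciding whether an instance obeying them has a strongly stable matching. The problems of [HM21] are those with $\kappa=\mu=\nu=\infty$ and either $\delta=\infty$ (Strong-$(\alpha,\beta,\gamma)$-HRRC) or $\delta=1$ (Strong-$(\alpha,\beta,\gamma)$-HRRCDR).

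Call the bounds *thin* if $\alpha=2$ and, in addition, $\beta=2$ or $\mu=1$.

**Theorem 1.** *$\mathrm{Strong}(\alpha,\beta,\gamma;\delta,\kappa,\mu,\nu)$ is in P if one of the following holds, and is NP-complete otherwise.*

- *(a) $\min\{\alpha,\beta,\gamma\}=1$.*
- *(b) $\nu<\infty$ and $\min\{\gamma,\kappa\}<\infty$.*
- *(c) The bounds are thin and $\nu<\infty$.*
- *(d) The bounds are thin, $\delta=1$, and at least one of $\gamma=2$ and $\kappa=1$ holds.*

Case (a) and the subcase $\beta=\gamma=2$ of (d) are due to [HM21]. We prove the other tractable cases here. There are exactly six minimal choices of bounds outside (a)–(d):

| $\alpha$ | $\beta$ | $\gamma$ | $\delta$ | $\kappa$ | $\mu$ | $\nu$ | NP-completeness |
|---|---|---|---|---|---|---|---|
| 2 | 3 | ∞ | 1 | ∞ | 2 | 1 | Theorem 8 |
| 3 | 2 | ∞ | 1 | ∞ | 1 | 1 | Theorem 9 |
| 3 | 2 | 2 | 1 | 1 | 1 | ∞ | Theorem 4 |
| 2 | 2 | 2 | 2 | 1 | 1 | ∞ | Theorem 5 |
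| 2 | 2 | 3 | 1 | 2 | 1 | ∞ | construction of [HM21, Theorem 6] |
| 2 | 3 | 2 | 1 | 1 | 2 | ∞ | construction of [HM21, Theorem 7] |

The first two rows show that one region suffices for hardness. The third strengthens [HM21, Theorem 8], which uses caps and capacities of two. The fourth strengthens [HM21, Theorem 4], which does not bound the overlap.

Our second result treats the number of regions as a parameter. It concerns the classes of [HM21], in which caps and capacities are unbounded.

**Theorem 2.** *Fix $\alpha,\beta,\gamma\in\{2,3,\dots\}\cup\{\infty\}$. Parameterized by the number of regions, both Strong-$(\alpha,\beta,\gamma)$-HRRC and Strong-$(\alpha,\beta,\gamma)$-HRRCDR are*

- *(a) fixed-parameter tractable if $\beta$ and $\gamma$ are finite;*
- *(b) in XP and W[1]-hard if $\gamma<\infty=\beta$, or if $(\alpha,\beta,\gamma)=(2,2,\infty)$;*
- *(c) NP-complete already for one region in all other cases.*

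### 1.2 Related Work

The closest results are those of [HM21] and [ABB20]. The reduction in [ABB20] has disjoint regions of size at most two and unit caps and capacities, but unbounded lists on both sides. Both papers force a desired behaviour by embedding Kamada and Kojima's unsolvable instance. We do the same, and we reuse several gadgets of [HM21], as indicated below.

Other stability notions for regional constraints are studied in [KK15, KK17, BFIM10, AGSW19]. Multi-parameter complexity analyses exist for different models, including lower quotas [BH22] and diversity constraints [CGH20].

Theorem 3 follows the pattern of the algorithm of Irving, Manlove and O'Malley [IMO09] for stable marriage with ties and short lists: compute a bipartite matching, then improve it locally. The weighting in Theorems 8 and 9 is the classical one for reducing Clique to the partially ordered knapsack problem (see [JN83]).

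## 2 Preliminaries

### 2.1 Definitions for Stable Matching Problems

An HRRC-instance has a set $R$ of residents and a set $H$ of hospitals. Each agent strictly ranks some agents of the other side, and acceptability is mutual. Hospital $h$ has a capacity $q(h)\in\mathbb N_0$. There is a family $\mathcal E$ of nonempty subsets of $H$, the *regions*, and region $E$ has a cap $c(E)\in\mathbb N_0$. A hospital in no region is *free*. We write $N$ for the input size. The notation $h[2]:a\ b$ means that $h$ has capacity 2 and lists $a$ and then $b$.

A *matching* $M$ is a set of acceptable pairs in which each resident occurs at most once and each hospital $h$ at most $q(h)$ times. An *option* of a resident is a hospital on its list or $\emptyset$. The option $\emptyset$ means being unassigned; it is ranked last and belongs to no region. We write $M(r)$ for the option of $r$ and $M(h)$ for the set of residents at $h$.

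The *load* of a hospital or region is the number of residents assigned to it. It is *full* if its load equals its capacity or cap. An assignment is *feasible* if no region's load exceeds its cap.

Resident $r$ *desires* $h$ if $r$ prefers $h$ to $M(r)$. Such a pair is *blocking* if $h$ is not full or prefers $r$ to a member of $M(h)$. A matching with no blocking pair is *stable*.

**Definition 1** ([KK15, HM21])**.** A blocking pair $(r,h)$ is *strong* if moving $r$ to $h$ gives a feasible assignment, or if $h$ prefers $r$ to a member of $M(h)$. A feasible matching with no strong blocking pair is *strongly stable*.

We use the customary reformulation in terms of fairness and non-wastefulness.

**Lemma 1.** *A feasible matching $M$ is strongly stable if and only if, whenever $r$ desires $h$,*

- *(S1) $h$ prefers every member of $M(h)$ to $r$, and*
- *(S2) $h$ is full, or some full region contains $h$ but not $M(r)$.*

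*Proof.* Let $r$ desire $h$. If (S1) fails, then $(r,h)$ is a strong blocking pair. If (S1) holds, it is one exactly when $h$ is not full and moving $r$ to $h$ is feasible. The move is infeasible exactly when some full region contains $h$ but not $M(r)$. ∎

We need two known facts about HR.

- **(F1)** All stable matchings assign the same set of residents and give each hospital the same load [GS85, Rot86].
- **(F2)** Given a set of forbidden pairs, one can find in polynomial time a stable matching containing none of them, or report that there is none. Forbidden pairs may still block. This is proved for unit capacities in [DFFS03, FIM07]. General capacities reduce to that case by the standard cloning of hospitals [GS85].

### 2.2 Rings

A *ring* of length $\ell\ge2$ in a region $E$ consists of residents $r_p$ and hospitals $h_p$, with indices modulo $\ell$, whose lists begin

$$r_p:\ h_p\ \ h_{p+1}\qquad\qquad h_p[1]:\ r_{p-1}\ \ r_p .$$

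The lists may continue with agents outside the ring. All the $h_p$ belong to $E$ and to no other region. The ring is *occupied* if its $\ell$ hospitals hold its $\ell$ residents, and *vacant* if its hospitals are all empty.

**Lemma 2.** *In a strongly stable matching, every ring is occupied or vacant. If a ring in $E$ is vacant, then $E$ is full.*

*Proof.* Suppose that $h_p$ is empty and $h_{p+1}$ is not. If $r_p$ is at $h_{p+1}$, then $(r_p,h_p)$ violates (S2). Otherwise $(r_p,h_{p+1})$ violates (S1). So the hospitals are all empty or all nonempty.

No $h_p$ holds a resident from outside the ring, since $(r_p,h_p)$ would then violate (S1). This proves the first claim. The second is (S2) for $(r_p,h_p)$. ∎

Let $G_2$ be the ring of length two, with agents $r_1,r_2,h_1,h_2$, in the region $\{h_1,h_2\}$ of cap 1. This is Kamada and Kojima's instance. By Lemma 2, it has no strongly stable matching.

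### 2.3 Problems Used in the Reductions

In PPN-3-SAT, every clause has two or three literals, and every variable has exactly two positive occurrences and one negative occurrence. Deciding satisfiability is NP-complete ([HM21, Lemma 3], following [Tov84]).

Clique asks whether a simple graph has $k$ pairwise adjacent vertices. It is NP-complete [Kar72] and W[1]-hard in $k$ [DF95]. Under the Exponential Time Hypothesis (ETH), it has no $f(k)n^{o(k)}$-time algorithm on $n$-vertex graphs for any computable $f$ [CHKX06].

Lemma 1 puts all our matching problems in NP, so the NP-completeness proofs address only hardness.

## 3 HRRC with Arbitrarily Many Regions

We first prove case (d) of Theorem 1. We then give a rule for combining gadgets and use it in two hardness proofs.

### 3.1 Polynomial-time Algorithm for $\mathrm{Strong}(2,\infty,\infty;1,1,1,\infty)$

**Lemma 3.** *For disjoint regions, none of the following operations changes whether a strongly stable matching exists.*

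- *(i) For $h\in E$, replace $q(h)$ by $\min\{q(h),c(E)\}$.*
- *(ii) Delete a hospital of capacity 0, and delete its region if that becomes empty.*
- *(iii) Remove from $\mathcal E$ a region $E$ with $c(E)\ge\sum_{h\in E}q(h)$.*
- *(iv) Replace a free hospital whose capacity is at least its list length by free hospitals of capacity 1, one for each resident on its list. Each new hospital takes the old one's place in that resident's list.*

*Proof.* We use Lemma 1.

(i) The feasible matchings do not change. Only (S2) at $h$ could be affected, and only when $h$ has load $c(E)$. In that case $E$ is full and all its residents are at $h$, so (S2) holds at $h$ in both instances.

(ii) Such a hospital is always both empty and full, so it satisfies (S1) and (S2).

(iii) The cap cannot be exceeded by a matching. If $E$ is full, so are all its hospitals.

(iv) In both instances, the conditions at the hospitals concerned say exactly that nobody desires them. ∎

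**Theorem 3.** *Suppose that the regions are disjoint, all caps and capacities are 1, and each resident lists at most two hospitals. Then one can find a strongly stable matching, or report that there is none, in polynomial time.*

*Proof.* By Lemma 3(iii), we may put each free hospital into its own region of cap 1. Let $E(h)$ be the region of $h$. By Lemma 1, a feasible matching is strongly stable exactly when the following holds whenever $r$ desires $h$:

$(*)$ The region $E(h)$ holds a resident $r'\ne r$, and if $r'$ is at $h$, then $h$ prefers $r'$ to $r$.

A resident is *local* to the region containing its first choice. A region is *active* if some resident is local to it. An acceptable pair $(r,h)$ is *admissible* if

- (A1) no resident that $h$ prefers to $r$ is local to $E(h)$, and
- (A2) if $r$ is local to $E(h)$, then $h$ is the first choice of $r$.

The algorithm is as follows.

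> **Algorithm 1.**
> 1. Find a feasible matching $M$ of admissible pairs that fills every active region. If there is none, report that no strongly stable matching exists.
> 2. While an unassigned resident $r$ lists a hospital $h$ such that $E(h)$ holds nobody, or $h$ holds a resident worse than $r$: assign $r$ to $h$, and unassign the previous resident of $h$, if any.
> 3. Return $M$.

Step 1 is a bipartite matching problem between active regions and residents. Region $E$ is adjacent to $r$ if $(r,h)$ is admissible for some $h\in E$.

We first show that every strongly stable matching $M$ meets the requirements of Step 1. If an active region held nobody, a local resident and its first choice would violate $(*)$. Now let $(r,h)\in M$, so that $r$ is the only resident in $E(h)$. If (A2) failed, then $r$ and its first choice would violate $(*)$.

Suppose that (A1) fails because of a local resident $r''$. If $h$ is the first choice of $r''$, then $r''$ desires $h$. Otherwise both choices of $r''$ lie in $E(h)$, so $r''$ is unassigned and again desires $h$. In either case $(r'',h)$ violates $(*)$. Thus a negative answer in Step 1 is correct.

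Next we show that Step 2 preserves the requirements of Step 1. The matching stays feasible, and full regions stay full. If $E(h)$ held nobody, then it is not active, so $(r,h)$ is admissible. If $r$ replaces $r'$, then (A1) for $(r',h)$ shows that neither $r$ nor any resident that $h$ prefers to $r$ is local to $E(h)$. So $(r,h)$ is again admissible. Each iteration improves one hospital and changes no other. Hence the number of iterations is at most the number of acceptable pairs.

Finally, let $r$ desire $h$ in the output. Suppose that $r$ is local to $E(h)$. Then $E(h)$ holds some $r'$. We have $r'\neq r$, since otherwise (A2) would put $r$ at its first choice. If $r'$ is at $h$, then (A1) shows that $h$ prefers $r'$ to $r$. So $(*)$ holds. If $r$ is not local to $E(h)$, then $h$ is its second choice and $r$ is unassigned. Now $(*)$ holds because Step 2 has ended. ∎

**Corollary 1.** *The problems in case (d) of Theorem 1 are in P.*

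*Proof.* For $\alpha=\beta=\gamma=2$ and disjoint regions, with arbitrary caps and capacities, this is [HM21, Theorem 5]. Otherwise, apply operations (i) and (ii) exhaustively, so that all caps and capacities are positive. Three cases remain.

- If $\mu=\kappa=1$, nothing more is needed.
- If $\mu=1$ and $\gamma=2$, operation (iii) removes all regions of cap at least 2.
- If $\beta=2$ and $\kappa=1$, only free hospitals can have capacity at least 2, and operation (iv) eliminates these.

In each case Theorem 3 applies. ∎

### 3.2 Gadgets and Circuits

A *gadget* is an HRRC-instance in which some residents with lists of length one are designated as *inputs* or as *outputs*.

A *circuit* is built from disjoint gadgets by identifying inputs with outputs of other gadgets, using each input and output at most once. A resident obtained in this way is a *wire*. It lists the hospital of the output first and the hospital of the input second. Unused inputs are deleted, and unused outputs are kept.

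A labelling of a gadget's inputs and outputs by *on* and *off* is *realizable* if, after the off inputs are deleted, the gadget has a strongly stable matching whose unassigned outputs are exactly the on outputs. Thus a wire is on when it misses its first choice and applies to the next gadget. Deleted inputs count as off.

**Lemma 4.** *A circuit has a strongly stable matching if and only if its wires and unused outputs can be labelled so that the labelling of every gadget is realizable.*

*Proof.* Given a matching of the circuit, label an output off exactly when it is at its first choice, and restrict the matching to the hospitals of each gadget. Conversely, given a labelling and matchings that realize it, take their union. This is a matching, because a wire is assigned in its first gadget only if it is off, and in its second only if it is on.

In both directions, each hospital holds the same residents and is desired by the same residents in the gadget as in the circuit. No region meets two gadgets, so in (S2) being assigned in another gadget has the same effect as being unassigned. Hence feasibility, (S1) and (S2) hold in the circuit exactly when they hold in every gadget. ∎

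Below, $s,s_1,s_2$ denote inputs, and $o,o',o_1,o_2,o_3$ denote outputs.

### 3.3 NP-completeness of $\mathrm{Strong}(3,2,2;1,1,1,\infty)$

**Theorem 4.** *$\mathrm{Strong}(3,2,2;1,1,1,\infty)$ is NP-complete.*

*Proof.* We use three gadgets. The last two are parts of the construction in [HM21, Theorem 8].

**Switch.** The hospitals are $h[1]:s\ o$ and $h'[1]:o'$, and they form a region of cap 1. There are exactly two strongly stable matchings: one of the two hospitals holds its best present resident, and the other is empty. So if $s$ is off, exactly one of $o,o'$ is off, and either choice is realizable. If $s$ is on, then $o$ is on and $o'$ can have either label.

**And.** There is no region, and the lists are

$$u:\ a_1\ a_2\ y,\qquad a_1[1]:\ s_1\ u,\qquad a_2[1]:\ s_2\ u,\qquad y[1]:\ u\ o .$$

In the unique stable matching, $u$ is at $y$ exactly when both inputs are present. So $o$ is on exactly when both inputs are on.

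**NeedOff.** Take $G_2$, add a free hospital $y[1]:s\ r_1$, and put $y$ at the head of the list of $r_1$. If $s$ is off, then $\{(r_1,y),(r_2,h_2)\}$ is feasible and gives everyone their first choice. If $s$ is on, it must be at $y$, and the rest would be a strongly stable matching of $G_2$. So the labelling is realizable exactly when $s$ is off.

Take a PPN-3-SAT formula. For each literal $\lambda$, create one Switch for each of its occurrences. Chain these Switches by joining the output $o$ of each to the input of the next, and leave the first input unused. Let $z_\lambda$ be the last output $o$ of the chain. The outputs $o'$ are the *occurrence wires*.

For each variable $x$, feed $z_x$ and $z_{\bar x}$ into an And, followed by a NeedOff. For each clause, combine its occurrence wires by one or two Ands, followed by a NeedOff. The circuit has polynomial size and obeys the stated bounds.

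Suppose that the formula has a satisfying assignment. In the chain of a false literal, label every $o$ off and every $o'$ on. In the chain of a true literal, label every $o$ on and every $o'$ off. These labellings of the Switches are realizable. Each variable has an off wire $z_\lambda$, and each clause has an off occurrence wire. So every NeedOff receives an off input, and Lemma 4 gives a strongly stable matching.

Conversely, take a labelling as in Lemma 4. Each variable has a literal $\lambda$ with $z_\lambda$ off. Choose one such literal and make it false. In a Switch, if $o$ is off, then $s$ is off and $o'$ is on. Going backwards along the chain, we see that all occurrence wires of a false literal are on. Every clause has an off occurrence wire, so it contains a true literal. ∎

### 3.4 NP-completeness of $\mathrm{Strong}(2,2,2;2,1,1,\infty)$

**Theorem 5.** *$\mathrm{Strong}(2,2,2;2,1,1,\infty)$ is NP-complete.*

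*Proof.* All caps below are 1. The gadgets Or and NeedOn are adapted from [HM21, Theorem 6].

**Variable.** The hospitals are $b_i[1]:o_i$ for $i=1,2,3$, and the regions are $\{b_1,b_3\}$ and $\{b_2,b_3\}$. The strongly stable matchings are the two maximal feasible matchings. So the set of on outputs is $\{o_1,o_2\}$ or $\{o_3\}$, and both are realizable.

**Or.** The hospitals are $a[1]:s_1\ s_2$ and $a'[1]:o$, and they form a region. As in the Switch, the strongly stable matchings are those in which one hospital holds its best present resident and the other is empty. So $o$ can always be off, and it can be on exactly when some input is on.

**NeedOn.** Take $G_2$, and add a hospital $y[1]:s$ and the regions $\{h_1,y\}$ and $\{h_2,y\}$. If $s$ is on, then $\{(s,y)\}$ is strongly stable. If $s$ is off, then $y$ is always empty and the new caps are implied by the cap of $G_2$. The feasible matchings and strong blocking pairs are then those of $G_2$. So the labelling is realizable exactly when $s$ is on.

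Given a PPN-3-SAT formula, create a Variable gadget for each variable. Its outputs $o_1,o_2$ represent the positive occurrences, and $o_3$ represents the negative one. For each clause, combine the wires of its occurrences by one or two Ors, followed by a NeedOn. The circuit has polynomial size and obeys the stated bounds.

The realizable labellings of the Variable gadgets correspond to truth assignments, with an occurrence on exactly when its literal is true. Such a labelling extends to the gadgets of a clause exactly when the clause is satisfied. Lemma 4 completes the proof. ∎

## 4 HRRC with Few Regions

We give two algorithms, both of which allow regions to intersect. The four reductions that follow use disjoint regions.

### 4.1 Polynomial-time Algorithm for Few Regions of Bounded Size or Cap

Let $H^*$ be the set of hospitals that are not free.

**Lemma 5.** *Given an HRRC-instance and a map $x:H^*\to\mathbb N_0$, one can find in polynomial time a strongly stable matching in which each $h\in H^*$ has load $x(h)$, or report that there is none.*

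*Proof.* We may assume that $x$ respects all capacities and caps. It determines the family $\mathcal F$ of full regions. Let $I_x$ be the HR-instance obtained by dropping the regions and giving each $h\in H^*$ capacity $x(h)$.

Call an option $o$ of $r$ *forbidden* if $r$ prefers to $o$ some $h\in H^*$ such that $x(h)<q(h)$ and every region of $\mathcal F$ containing $h$ also contains $o$.

Let $M$ be a matching with loads $x$. All hospitals of $H^*$ are full in $I_x$. So $M$ is stable in $I_x$ exactly when (S1) holds at all hospitals and (S2) holds at the free ones. Condition (S2) holds at the hospitals of $H^*$ exactly when $M$ uses no forbidden option.

We therefore need a stable matching of $I_x$ that

1. contains no pair $(r,h)$ with $h$ forbidden for $r$,
2. assigns every resident for whom $\emptyset$ is forbidden, and
3. has loads $x$.

Use (F2) to look for a stable matching with property 1. If one is found, test properties 2 and 3. By (F1), the result of this test is the same for all stable matchings. ∎

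**Theorem 6.** *For fixed $\gamma<\infty$ and any $\beta$, the existence of a strongly stable matching can be decided in time $(\min\{\beta,|R|\}+1)^{\gamma|\mathcal E|}N^{O(1)}$. For fixed $\kappa<\infty$, it can be decided in time $(|H|+1)^{\kappa|\mathcal E|}N^{O(1)}$.*

*Proof.* Apply Lemma 5 to every possible $x$. In the first case, $|H^*|\le\gamma|\mathcal E|$ and each load is at most $\min\{\beta,|R|\}$. In the second, the loads on $H^*$ sum to at most $\kappa|\mathcal E|$, so $x$ is described by a multiset of at most that many hospitals. ∎

### 4.2 Polynomial-time Algorithm for Few Regions under Thin Bounds

Run the resident-proposing Gale–Shapley algorithm, ignoring the regions. Let $M_0$ be its output and $R_0$ the set of residents it assigns. Let $\Gamma$ be the bipartite graph on $R_0\cup H$ whose edges are the acceptable pairs.

Part (i) of the next lemma is a known property of envy-free matchings (see [WR18]). We include its short proof.

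**Lemma 6.** *(i) A strongly stable matching assigns only residents of $R_0$. (ii) Under thin bounds, every component of $\Gamma$ contains at most one cycle.*

*Proof.* (i) Let $M$ be strongly stable. Suppose that the algorithm rejects some pair of $M$, and let $(r,h)$ be the first one. At that moment, $h$ holds $q(h)$ residents that it prefers to $r$. One of them, $r'$, is not in $M(h)$. Resident $r'$ has been rejected by all hospitals it prefers to $h$, and none of these is $M(r')$. So $r'$ desires $h$ in $M$, contradicting (S1).

Hence no pair of $M$ is rejected. A resident outside $R_0$ is rejected by its entire list, so it is unassigned in $M$.

(ii) If $\beta=2$, then $\Gamma$ has maximum degree at most two. Let $\mu=1$, and consider a component with $a$ residents and $b$ hospitals. The matching $M_0$ assigns these residents to distinct hospitals of the component, so $a\le b$. The component has at most $2a\le a+b$ edges, and hence at most one cycle. ∎

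**Theorem 7.** *Under thin bounds, the existence of a strongly stable matching can be decided in time $2^{|\mathcal E|}(|R|+1)^{2|\mathcal E|}N^{O(1)}$.*

*Proof.* Try every $\mathcal F\subseteq\mathcal E$ as the family of full regions. By Lemma 6(i), we may fix the option $\emptyset$ for all residents outside $R_0$.

For a hospital $h$, let $C_h$ be the condition that its capacity is respected and that (S1) and (S2) hold at $h$, with "full region" replaced by "member of $\mathcal F$". This condition depends only on the options of the residents listed by $h$.

We compute all vectors of regional loads that arise from choices of options satisfying every $C_h$. We accept if one of them equals the caps on $\mathcal F$ and is strictly below the caps elsewhere. By Lemma 1, this happens for some $\mathcal F$ exactly when a strongly stable matching exists.

*Checking one hospital.* Scan the list of $h$ from the top, keeping a state $(j,b_1,b_2)$:

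- $j$ counts the scanned residents assigned to $h$;
- the flag $b_1$ records whether a scanned resident desires $h$;
- the flag $b_2$ records whether a scanned resident desires $h$ while every member of $\mathcal F$ containing $h$ also contains that resident's option.

The scan fails if it meets a resident assigned to $h$ after $b_1$ has been set. It also fails if it ends with $j>q(h)$, or with $b_2$ set and $j<q(h)$. It succeeds exactly when $C_h$ holds, and it has $O(|R|)$ states.

*Processing one component of $\Gamma$.* If the component has a cycle, choose a resident on it. Try each of its three options, treat that option as fixed, and delete the resident from the graph. Both its edges lie on the unique cycle, so what remains is a tree. Root the tree at a hospital.

For a resident $r$ of the tree and an option $o$ of $r$, consider all choices of options below $r$ that, together with $o$, satisfy $C_g$ for every hospital $g$ below $r$. Let $L(r,o)$ be the set of regional load vectors that the hospitals below $r$ contribute under these choices. If $r$ is a leaf, then $L(r,o)=\{0\}$.

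Otherwise $r$ has exactly one child $g$. Scan the list of $g$, maintaining the set of reachable pairs consisting of a state and a vector, starting from the zero vector.

- For $r$, or for a resident with a fixed option, update the state using the given option.
- For a child $r'$ of $g$, try each option $o'$, update the state accordingly, and add each vector of $L(r',o')$.

At the end, discard failed scans and add $j$ to the coordinate of every region containing $g$. The resulting vectors form $L(r,o)$, because different subtrees interact only through $C_g$. The same scan at the root gives the vectors of the whole tree. Take the union over the options of the deleted resident, if there is one.

Finally, combine the components one at a time by forming all sums of their vectors. Every set involved contains at most $(|R|+1)^{|\mathcal E|}$ distinct vectors. For each $\mathcal F$ we form polynomially many sumsets of two such sets, which gives the stated time. ∎

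### 4.3 NP-completeness of $\mathrm{Strong}(2,3,\infty;1,\infty,2,1)$

With one region, gadgets cannot have caps of their own. Instead, we use Lemma 2 to force the single cap to be met exactly.

**Theorem 8.** *$\mathrm{Strong}(2,3,\infty;1,\infty,2,1)$ is NP-complete, even if the only region is the set of all hospitals.*

*Proof.* Take a Clique instance with vertex set $V$, where $n=|V|$ and $2\le k<n$. Put $W=2n^2$, and create a ring of length $W$ for each vertex.

For each ordered pair $(u,v)$ of distinct vertices, create a hospital $g_{uv}$ and a resident $s_{uv}$. If $u$ and $v$ are adjacent, also create a resident $t_{uv}$. The lists are as follows, with $t_{uv}$ omitted when it does not exist:

$$
\begin{aligned}
s_{uv}&:\ (\text{a hospital of ring }u)\ \ g_{uv},\\
t_{uv}&:\ (\text{a hospital of ring }v)\ \ g_{uv},\\
g_{uv}[2]&:\ s_{uv}\ \ t_{uv}.
\end{aligned}
$$

Call these residents *extra*. Append each of them to the list of the ring hospital it names. At most $2(n-1)$ extra residents name any one ring, so we can let them name distinct hospitals. The only region is $H$, with cap

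$$c(H)=kW+k(n-1)+k(k-1).$$

The instance has polynomial size and obeys the stated bounds.

Suppose that $K$ is a clique of size $k$. In the rings of $K$, assign every resident to its first choice. Assign $s_{uv}$ to $g_{uv}$ whenever $u\in K$, and assign $t_{uv}$ to $g_{uv}$ whenever $u,v\in K$. The region is then full.

An assigned resident can desire only a hospital of an occupied ring, which is full and holds a better resident. For unassigned residents, (S2) holds because the region is full. We check (S1) for them.

- An unassigned ring resident desires only empty hospitals.
- A nonempty ring hospital prefers its resident to any extra resident.
- If $s_{uv}$ is unassigned, then $g_{uv}$ is empty.
- Resident $t_{uv}$ is last on the list of $g_{uv}$.

So the matching is strongly stable.

Conversely, let $M$ be strongly stable, and let $K$ be the set of vertices whose rings are occupied. Both $k(n-1)+k(k-1)$ and the total number of extra residents are less than $W$. In particular $c(H)<nW$. By Lemma 2, some ring is vacant and $|M|=c(H)$. Comparing quotients and remainders on division by $W$, we find that $|K|=k$ and that exactly $k(n-1)+k(k-1)$ extra residents are assigned.

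No extra resident is at a ring hospital. An assigned extra resident therefore desires the ring hospital it names. Since it is assigned inside the only region, (S2) forces that hospital to be full. Thus $s_{uv}$ is assigned only if $u\in K$, and $t_{uv}$ only if $v\in K$. By (S1) at $g_{uv}$, resident $t_{uv}$ is assigned only if $s_{uv}$ is.

Hence at most $k(n-1)+2e(K)$ extra residents are assigned, where $e(K)$ is the number of edges inside $K$. So $2e(K)\ge k(k-1)$, and $K$ is a clique. ∎

### 4.4 NP-completeness of $\mathrm{Strong}(3,2,\infty;1,\infty,1,1)$

**Theorem 9.** *$\mathrm{Strong}(3,2,\infty;1,\infty,1,1)$ is NP-complete.*

*Proof.* Take a Clique instance with $n$ vertices and $m$ edges, where $2\le k\le n$ and $m\ge\binom k2$. Put $W=m+1$, and create a ring of length $W$ for each vertex. For each edge $e$ at a vertex $u$, choose a resident $r_{e,u}$ of ring $u$, using different residents for different edges.

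For each edge $e=uv$, create one resident and three hospitals:

$$s_e:\ w_{e,u}\ \ w_{e,v}\ \ g_e,\qquad w_{e,u}[1]:\ r_{e,u}\ \ s_e,\qquad w_{e,v}[1]:\ r_{e,v}\ \ s_e,\qquad g_e[1]:\ s_e .$$

Append $w_{e,u}$ to the list of $r_{e,u}$, and $w_{e,v}$ to the list of $r_{e,v}$. These two hospitals are free. The only region $E$ consists of all ring hospitals and all $g_e$, and

$$c(E)=(n-k)W+\binom k2 .$$

The instance has polynomial size and obeys the stated bounds.

Suppose that $K$ is a clique of size $k$. In the rings outside $K$, assign every resident to its first choice. For $u\in K$, assign each $r_{e,u}$ to $w_{e,u}$. Then assign each $s_e$ to the first empty hospital on its list. This is $g_e$ exactly when $e$ lies inside $K$, so $E$ is full.

A resident $s_e$ desires only full hospitals that hold their first choices. A resident of a vacant ring desires only empty hospitals of $E$, and is not itself assigned in $E$. So the matching is strongly stable.

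Conversely, let $M$ be strongly stable, and let $K$ be the set of vertices whose rings are vacant. Since $c(E)<nW$, Lemma 2 shows that $E$ is full. There are fewer than $W$ hospitals $g_e$, and $\binom k2<W$. Hence $|K|=k$, and exactly $\binom k2$ hospitals $g_e$ are nonempty.

Let $g_e$ be nonempty, with $e=uv$. Then $s_e$ desires the free hospitals $w_{e,u}$ and $w_{e,v}$. By (S2) they are full, so they hold $r_{e,u}$ and $r_{e,v}$. Rings $u$ and $v$ are therefore not occupied, and $u,v\in K$. So $K$ is a clique. ∎

### 4.5 W[1]-hardness of Strong-$(2,\infty,2)$-HRRCDR

**Theorem 10.** *Strong-$(2,\infty,2)$-HRRCDR is W[1]-hard with respect to $|\mathcal E|$. Under ETH, it has no $f(|\mathcal E|)N^{o(|\mathcal E|)}$-time algorithm for any computable $f$.*

*Proof.* Take a Clique instance with $n$ vertices, at least one edge, and $k\ge2$. Name the vertices $2,4,\dots,p$, where $p=2n$, and put $L=kn$. We build a circuit from three gadgets.

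**Threshold($j$).** One free hospital of capacity $j$ lists its inputs and then one output. The output is on exactly when at least $j$ inputs are on.

**Terminal** (from [HM21, Theorem 7])**.** Take $G_2$ and put an input $s$ at the head of the list of $h_1$. If $s$ is on, then $\{(s,h_1)\}$ is strongly stable. If $s$ is off, the gadget is $G_2$. So the labelling is realizable exactly when $s$ is on.

**Selector.** The outputs form disjoint blocks $P_1,\dots,P_p,Q_1,\dots,Q_p$, each of size $L$ and ordered arbitrarily. The hospitals are

$$h[pL]:\ P_1\ P_2\ \cdots\ P_p,\qquad h'[pL]:\ Q_p\ Q_{p-1}\ \cdots\ Q_1,$$

and they form a region of cap $(p-1)L$. By Lemma 1, the strongly stable matchings are exactly those in which $h$ holds its first $x$ residents and $h'$ its first $(p-1)L-x$ residents, for some $0\le x\le(p-1)L$.

The Selector *marks* a vertex $v$ if both $P_v$ and $Q_v$ contain an on output. Choosing $x=(v-1)L$ turns all of $P_v\cup Q_v$ on. If $P_u$ contains an on output, then $x<uL$. If $Q_v$ contains one, then $(p-1)L-x<(p-v+1)L$, that is, $x>(v-2)L$. For even $u$ and $v$, these two inequalities give $v\le u$. Exchanging the roles of $u$ and $v$ shows that at most one vertex is marked.

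Create $k$ Selectors, distinguished by superscripts, and connect them as follows.

1. For each $i<j$ and each ordered pair $(u,v)$ of adjacent vertices, create a Threshold(4). Feed it one unused output from each of $P^i_u,Q^i_u,P^j_v,Q^j_v$. Each block is used at most $(k-1)(n-1)\le L$ times.
2. For each $i<j$, feed the outputs of the corresponding gadgets of step 1 into a Threshold(1).
3. Feed the $\binom k2$ outputs of step 2 into a Threshold$(\binom k2)$, followed by a Terminal.

Given a clique $v_1,\dots,v_k$, let Selector $i$ turn on all of $P^i_{v_i}\cup Q^i_{v_i}$. Then the input of the Terminal is on. Conversely, if that input is on, then every two Selectors mark adjacent vertices. Each marks at most one vertex, so the marked vertices form a clique of size $k$.

By Lemma 4, the reduction is correct. It takes polynomial time and creates $k+1$ disjoint regions of size two. Every resident lists at most two hospitals. ∎

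Under ETH, the exponent in the first bound of Theorem 6 therefore cannot be made sublinear in $|\mathcal E|$ when $\beta=\infty$ and $\alpha,\gamma\ge2$.

### 4.6 W[1]-hardness of Strong-$(2,2,\infty)$-HRRCDR

**Theorem 11.** *Strong-$(2,2,\infty)$-HRRCDR is W[1]-hard with respect to $|\mathcal E|$, even if all capacities are at most two.*

*Proof.* We reduce from Multidimensional Subset Sum. Its input consists of nonzero vectors in $\mathbb N_0^d$ and a target $t\in\mathbb N_0^d$, all written in unary. It asks whether some subset of the vectors sums to $t$.

This problem is known to be W[1]-hard in $d$ [GOR21]. For completeness, here is a reduction from Clique on the vertices $1,\dots,n$. Use one coordinate for each $i\in\{1,\dots,k\}$, each unordered pair $\{i,j\}$, and each ordered pair $(i,j)$, where $i\neq j$. Create the following vectors, whose other entries are zero.

- For each $i$ and each vertex $v$: entry 1 at $i$, and entry $v$ at every $(i,j)$.
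- For each $i<j$ and each ordered adjacent pair $(u,v)$: entry 1 at $\{i,j\}$, entry $n-u$ at $(i,j)$, and entry $n-v$ at $(j,i)$.

The target is $n$ at ordered pairs and 1 elsewhere. A solution selects one vertex for each $i$ and, for each $i<j$, an edge joining the two selected vertices.

We now construct the HRRC-instance. Let $S$ be the sum of all entries of all given vectors, and let $T$ be the sum of the entries of $t$. We may assume $T\le S$. For each given vector, with entry sum $w$, create the following agents, with indices $p$ modulo $w$:

$$
\begin{array}{ll}
a_p:\ f_p\ \ y_p &\qquad f_p[2]:\ a_p\ \ b_p\\
b_p:\ f_p\ \ z_p &\qquad f'_p[2]:\ a'_p\ \ b'_p\\
a'_p:\ f'_p\ \ y_p &\qquad y_p[1]:\ a_p\ \ a'_p\\
b'_p:\ f'_p\ \ z_{p-1} &\qquad z_p[1]:\ b_p\ \ b'_{p+1}
\end{array}
$$

There are $d+2$ disjoint regions.

- For $j=1,\dots,d$, region $E_j$ has cap $2t_j$. The $w$ hospitals $f_p$ of a vector $v$ are distributed so that $v_j$ of them lie in $E_j$.
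- Region $E'$ contains all hospitals $f'_p$ and has cap $2(S-T)$.
- Region $Z$ contains all hospitals $y_p$ and $z_p$ and has cap $2S$.

Finally, add to each region a ring whose length is its cap plus two. The instance has polynomial size, and all lists have length two.

Suppose that some subset sums to $t$. For a vector in the subset, give the unprimed residents their first choices and the primed residents their second choices. For every other vector, do the opposite. Leave the rings vacant. All regions are then full. Whenever a resident desires a hospital, that hospital is empty and the resident is not assigned in its region. So the matching is strongly stable.

Conversely, let $M$ be strongly stable. No ring can be occupied, so Lemma 2 shows that all rings are vacant and all regions are full. The caps sum to $4S$, which is the number of residents outside the rings. So all these residents are assigned. Since $Z$ is full, every $y_p$ and every $z_p$ holds exactly one resident.

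It follows that exactly one of $a_p,a'_p$ is at its first choice, and likewise exactly one of $b_p,b'_{p+1}$. Together with (S1) at $f_p$ and $f'_p$, this gives

$$M(b_p)=f_p\ \Rightarrow\ M(a_p)=f_p\ \Rightarrow\ M(a'_p)\ne f'_p\ \Rightarrow\ M(b'_p)\ne f'_p\ \Rightarrow\ M(b_{p-1})=f_{p-1}.$$

For each vector, these implications form a single cycle, so all the statements in them are equivalent. Hence either all its hospitals $f_p$ have load two, or all are empty. A vector $v$ thus contributes $2v$ or $0$ to the loads of $E_1,\dots,E_d$. These loads equal $2t$, so the contributing vectors sum to $t$. ∎

## 5 Proofs of the Classification Theorems

*Proof of Theorem 1.* In case (a), a strongly stable matching always exists [HM21, Theorems 1–3]. Cases (b), (c) and (d) follow from Theorem 6, Theorem 7 and Corollary 1, respectively.

Suppose that none of (a)–(d) holds, so that $\alpha,\beta,\gamma\ge2$. Raising a bound preserves NP-hardness. It therefore suffices to find a row of the table in Section 1.1 that lies componentwise at or below the given bounds.

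First let $\nu<\infty$. Since (b) and (c) fail, $\gamma=\kappa=\infty$ and the bounds are not thin. If $\alpha\ge3$, use Theorem 9. Otherwise $\beta\ge3$ and $\mu\ge2$, and we use Theorem 8.

Now let $\nu=\infty$. Since (d) fails, one of the following holds.

- $\alpha\ge3$. Use Theorem 4.
- $\delta\ge2$. Use Theorem 5.
- $\gamma\ge3$ and $\kappa\ge2$. Use the NP-hardness reduction for Strong-$(2,2,3)$-HRRCDR in [HM21, Theorem 6]. Its instances have capacities 1 and caps at most 2.
- $\beta\ge3$ and $\mu\ge2$. Use the NP-hardness reduction for Strong-$(2,3,2)$-HRRCDR in [HM21, Theorem 7]. Its instances have caps 1 and capacities at most 2. ∎

*Proof of Theorem 2.* Part (a) follows from the first bound of Theorem 6. In part (b), membership in XP follows from Theorems 6 and 7, and W[1]-hardness from Theorems 10 and 11. In the remaining cases, $\gamma=\infty$ and $\max\{\alpha,\beta\}\ge3$, so Theorem 8 or Theorem 9 applies. The algorithms allow intersecting regions and the reductions use disjoint ones, so the conclusions hold for both problems. ∎
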